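\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\brho}{\boldsymbol{\rho}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Exp}{Exp}

\title{Stacking versus Widening: A Strict Width Hierarchy for Block-based DNN Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known representation guarantees for Residual Nonlinear Estimators (ResNEsts), and the embedding of their densely connected counterparts (DenseNEsts) into them, use a residual representation whose width grows with the number of blocks. We ask whether more blocks can replace this width. For networks with GELU activations, they cannot replace even one channel. For every $M$, almost every ResNEst of width $M+1$ with more than $24M+8$ blocks computes a function that no ResNEst of width $M$ computes at any depth. The separation persists when the narrow model has blocks of any size that reread the input and use normalization, gating and softmax. If the target only has to be a limit of a fixed architecture, with unbounded weights, then two channels beyond the input suffice, but the cost is exponential. For a target with $n$ blocks of $K$ neurons, we prove matching bounds $\exp\Theta(n\log(1+K/M))$, up to a factor $n$, on the number of blocks. It follows that a generic DenseNEst needs residual width $\Theta(n)$ at unlimited depth, and width $\Theta(nK/\log n)$ to be a limit at polynomial depth. The proofs use a transcendence property of the Gaussian integral to turn any narrow network into a schedule for evaluating the neurons of the target. For exact representation, such a schedule yields a First-Fit coloring of an interval graph.
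\end{abstract}

\section{Introduction}

Modern deep neural network (DNN) models are built by stacking blocks. In a ResNet \cite{he}, the blocks communicate through one vector of fixed width, the residual representation. In a DenseNet \cite{huang}, every block sees all earlier features. The same design choice has returned for Transformers \cite{denseformer}.

Chen, Lee, Garudadri and Rao \cite{chen} studied when stacking blocks improves such models. They introduced ResNEsts and DenseNEsts, which end in a linear prediction layer. Their guarantee for ResNEsts needs a \emph{bottleneck condition}: the width must be at least the total dimension of the features before the last block. They also embedded every DenseNEst in a ResNEst of about that width. They explained the condition by the intuition that information accumulates from block to block, and they read their results as support for dense connections.

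These results do not show that the width is necessary. A narrow network can discard a feature and recompute it later, or it can reach the same function through different features. Indeed, narrow networks are universal approximators \cite{lin,kidger}. For ReLU, a few channels beyond the input dimension even suffice for exact representation \cite{hanin}. This leaves a basic question: \textit{Once the input fits, can stacking more blocks make up for a narrow residual representation?}

We answer this question for the GELU activation \cite{gelu}, for both exact representation and representation as a limit. Our main contributions are as follows.

\paragraph{A strict width hierarchy.} A generic ResNEst of width $M+1$ with more than $24M+8$ blocks has no equivalent of width $M$ at any depth (Theorem \ref{thm:exact}). This holds for every $M$, even with scalar input. The number of blocks in the separating example is optimal up to a constant factor.

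\paragraph{One missing channel costs exponentially many blocks.} Letting the weights diverge removes this obstruction, but only at exponential depth. A generic ResNEst of width $M+1$ with $n$ one-neuron blocks is a limit of a ResNEst of width $M$ only if the latter has at least $2^{n/(6M)-2}$ blocks. We determine the exponent up to a constant factor for all block sizes (Theorems \ref{thm:limit} and \ref{thm:upper}).

\paragraph{Dense connections are provably more powerful.} A generic DenseNEst with $n$ blocks needs residual width linear in $n$. At polynomial depth, the width used in \cite{chen} is optimal up to a logarithmic factor (Corollary \ref{cor:dense}).

\paragraph{General competing models.} The lower bounds allow the narrow model to use basic or bottleneck blocks of any size, a nonlinear final layer, normalization, attention and routing. We do not assume that it imitates the target. We prove that it has to.

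\section{Targets, narrow architectures and evaluation schedules}

This section defines the functions to be represented and the models that try to represent them. It then reduces the comparison to linear algebra. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. The GELU is $\sigma(z)=z\Phi(z)$.

\subsection{ResNEsts and DenseNEsts as targets}

A target has input $\bx\in\R^{N_{in}}$ and a set $\cN$ of neurons, arranged in $n$ layers of $K$ neurons. Each layer is one block of the target. Write $k\prec j$ if $k$ is in an earlier layer than $j$. We give the output the index $o$, with $k\prec o$ for all $k\in\cN$. The target $f$ is defined by
\begin{equation}\label{eq:target}
z_j(\bx)=\alpha_j(\bx)+\sum_{k\prec j}a_{jk}v_k(\bx),\qquad v_k=\sigma(z_k),\qquad f=z_o,
\end{equation}
where the $\alpha_j$ are affine. Set $a_{jk}=0$ unless $k\prec j$. Let $\bA=(a_{jk})$, let $\ba_j\in\R^{\cN}$ be its rows, and let $\bA[I,J]$ denote a submatrix. The standard basis vectors of $\R^{\cN}$ are $\be_j$.

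In a \emph{DenseNEst}, all coefficients in \eqref{eq:target} are free. A \emph{ResNEst of width $R$} is given by
\begin{equation}\label{eq:resnest}
\bx_0=\mathbf{W}_0\bx\in\R^R,\qquad
\bx_i=\bx_{i-1}+\sum_{j\text{ in layer }i}\bw_j\,\sigma(\bu_j^T\bx_{i-1}+b_j),\qquad
f=\bu_o^T\bx_n+b_o.
\end{equation}
It has the form \eqref{eq:target} with $a_{jk}=\bu_j^T\bw_k$. Every width $R\ge nK$ produces the same matrices $\bA$ as the DenseNEst. To treat both families together, we assign $R=\infty$ to DenseNEsts.

\begin{assumption}\label{as:distinct}
The functions $z_j$, $j\in\cN$, are nonconstant, and $z_j\neq\pm z_k$ for $j\neq k$.
\end{assumption}

\begin{assumption}\label{as:minors}
Every minor of $\bA$ that is not identically zero on the target's family is nonzero.
\end{assumption}

Both assumptions hold outside the zero sets of finitely many nonzero analytic functions of the weights. They therefore hold on an open set of full measure. We call a target that satisfies them \emph{generic}. Our lower bounds apply to vector-valued targets by taking one output coordinate.

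\subsection{Architectures with a narrow residual representation}

A \emph{block} is a finite circuit with real weights and the gates
\[
+,\quad -,\quad \times,\quad \div,\quad \exp,\quad \log,\quad \Phi,\quad\text{and ``$b$ if $a>0$, otherwise $c$''.}
\]
It has \emph{nesting} $h$ if every path in it passes through at most $h$ gates $\Phi$. Its size and its depth in the other gates are unrestricted. An \emph{architecture of width $M$, nesting $h$ and $L$ blocks} is a fixed sequence of such circuits,
\[
\mathbf{y}_0=\mathbf{0},\qquad \mathbf{y}_\ell=\mathbf{B}_\ell(\mathbf{y}_{\ell-1},\bx;\bth)\in\R^M,\qquad \ell=1,\dots,L.
\]
Its output $F_{\bth}(\bx)$ is the first coordinate of $\mathbf{y}_L$, defined where all gates are defined. Every block may read $\bx$ at no cost in width.

The ResNEst \eqref{eq:resnest} has nesting $1$. Basic and bottleneck GELU blocks have nesting $2$ and $3$. A nonlinear final layer is one more block. ReLU, tanh, SiLU, layer normalization, softmax and top-$k$ routing add no nesting. For convolutional or attention models, $M$ counts the entries at all positions.

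The architecture \emph{computes} $f$ if $F_{\bth}=f$ on a nonempty open set for some $\bth$. We call $f$ a \emph{limit} of the architecture if $F_{\bth_\nu}\to f$ almost everywhere on a nonempty open set for some sequence $\bth_\nu$, which may be unbounded. Convergence in $L^p$ or in measure gives such a sequence.

\subsection{Every architecture must evaluate the target's neurons}

For scalar input, every representation traces out a curve, so ordinary derivatives cannot measure how many features it holds. We use a formal derivative instead. A \emph{derivation} is an additive map $D$ with $D(ab)=aDb+bDa$.

\begin{proposition}\label{prop:derivation}
Let $N_{in}=1$, let Assumption \ref{as:distinct} hold, and let $\Lambda\subset\R$ be countable. For all but countably many $x_0\in\R$ there is a derivation $D:\R\to\R^{\cN}$ that vanishes on $\Lambda\cup\{x_0\}$ and satisfies
\begin{equation}\label{eq:rules}
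De^u=e^uDu,\qquad D\Phi(z)=\varphi(z)Dz+\brho(z)\qquad(u,z\in\R).
\end{equation}
Here $\brho(\pm z_j(x_0))=\pm\bp_j/z_j(x_0)$ with $\bp_j=\be_j-\sigma'(z_j(x_0))\ba_j$ for $j\in\cN$, and $\brho=\mathbf{0}$ elsewhere. Moreover, $Dz_j(x_0)=\ba_j$ for all $j\in\cN\cup\{o\}$.
\end{proposition}

The proof is deferred to Appendix \ref{pf:derivation}. The map $D$ treats the input and the weights as constants, and the target's features as independent variables. The only gate that can create a new direction is $\Phi$, applied to a pre-activation of the target up to sign.

To cover limits, we use an ordered field $\mathbb{K}\supseteq\R$. An element is \emph{infinitesimal} if its absolute value is below every positive real. A subspace of $\mathbb{K}^{\cN}$ \emph{nearly contains} a real vector if it contains that vector up to infinitesimal errors in the entries.

\begin{proposition}\label{prop:schedule}
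Let Assumption \ref{as:distinct} hold, and let $f$ be a limit of an architecture of width $M$, nesting $h$ and $L$ blocks. Then there are an ordered field $\mathbb{K}\supseteq\R$, vectors $\bp_j\in\be_j+\R\ba_j$, subspaces $S_0=\{\mathbf{0}\},S_1,\dots,S_L$ of $\mathbb{K}^{\cN}$ of dimension at most $M$, and sets $\emptyset=I_{\ell,0}\subseteq\dots\subseteq I_{\ell,h}=I_\ell\subseteq\cN$ such that:
\begin{itemize}
\item[(a)] $S_\ell\subseteq S_{\ell-1}+\spn\{\bp_k:k\in I_\ell\}$;
\item[(b)] $S_{\ell-1}+\spn\{\bp_k:k\in I_{\ell,r-1}\}$ nearly contains $\ba_j$ whenever $j\in I_{\ell,r}$;
\item[(c)] $S_L$ nearly contains $\ba_o$.
\end{itemize}
If the architecture computes $f$, one can take $\mathbb{K}=\R$, so that all containments are exact.
\end{proposition}

The proof is deferred to Appendix \ref{pf:schedule}. We say that block $\ell$ \emph{evaluates} the neurons in $I_\ell$. A neuron can be evaluated many times. Each evaluation needs its pre-activation, and only $M$ directions survive from one block to the next.

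\section{Stacking blocks cannot replace a single channel}

\begin{theorem}\label{thm:exact}
Let $f$ be a generic target with $n$ layers and width $R\le\infty$. If an architecture of width $M$ and nesting $h$, with any number of blocks, computes $f$, then
\[
M\ \ge\ \min\Big\{R,\ \frac{n-8h}{24}\Big\}.
\]
\end{theorem}

The proof is deferred to Appendix \ref{pf:exact}. It attaches to each neuron the time intervals during which its pre-activation is being accumulated or its value is being kept. If $M<R$, each interval of a neuron must meet an interval of every earlier neuron. These are exactly the configurations produced by First-Fit coloring, and they are known to contain linearly many intervals through one point.

\begin{corollary}\label{cor:hierarchy}
Fix $N_{in}\ge1$. Let $\mathcal{F}_M$ be the set of functions on $[0,1]^{N_{in}}$ computed by GELU ResNEsts of width $M$, with any number and size of blocks. Then $\mathcal{F}_1\subsetneq\mathcal{F}_2\subsetneq\mathcal{F}_3\subsetneq\cdots$. Almost every ResNEst of width $M+1$ with $24M+9$ one-neuron blocks lies outside $\mathcal{F}_M$.
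\end{corollary}

This is Theorem \ref{thm:exact} with $R=M+1$ and $h=1$. The activation matters, since the ReLU hierarchy collapses \cite{hanin}. For conventional blocks, however, the phenomenon is not special to GELU.

\begin{proposition}\label{prop:tanh}
Theorem \ref{thm:exact} also holds for $\sigma=\tanh$, provided that the blocks consist of affine maps and $\tanh$ gates, and that nesting counts the $\tanh$ gates.
\end{proposition}

The proof is deferred to Appendix \ref{pf:tanh}.

\subsection{Limits need exponentially many blocks}

Network classes are usually not closed \cite{petersen}, so a separation for exact representation might disappear when the weights diverge. The next theorem shows that this takes exponential depth.

\begin{theorem}\label{thm:limit}
Let $f$ be a generic target with $n$ layers of $K$ neurons and width $R\le\infty$, and let $1\le M<R$. If $f$ is a limit of an architecture of width $M$, nesting $h$ and $L$ blocks, then
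\begin{equation}\label{eq:lower}
L\ \ge\ \max\Big\{2,\frac{K}{3M}\Big\}^{\,g-h},\qquad g=\Big\lfloor\frac{n}{\lceil 6M/K\rceil}\Big\rfloor.
\end{equation}
\end{theorem}

The proof is deferred to Appendix \ref{pf:limit}. No bound is imposed on the weights or the pre-activations. The transition is abrupt: $n$ blocks suffice at width $R$, and \eqref{eq:lower} applies at width $R-1$.

\begin{remark}\label{rem:plain}
For $K\ge6M$, the proof uses only minors between consecutive layers and the output weights of the last layer. Hence $L\ge(K/(3M))^{n-h}$ also holds for almost every ordinary fully connected GELU network with $n$ hidden layers of width $K$.
\end{remark}

\subsection{How much width can be saved?}

\begin{theorem}\label{thm:upper}
Let $f$ have the form \eqref{eq:target} with any continuous activation $\sigma$.
\begin{itemize}
\item[(a)] A ResNEst of width $N_{in}+n$ with one-neuron blocks computes $f$ everywhere.
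\item[(b)] For every integer $\mu\ge1$, $f$ is a locally uniform limit of ResNEsts of width $N_{in}+2\mu$ with at most $\mu$ neurons per block and at most
\begin{equation}\label{eq:upper}
n\big(2\lceil K/\mu\rceil+1\big)^{\lceil n/m\rceil}
\end{equation}
blocks, where $m=\max\{1,\lfloor\mu/K\rfloor\}$.
\end{itemize}
\end{theorem}

The proof is deferred to Appendix \ref{pf:upper}. Part (a) is depth-first evaluation, as in \cite{vardi}. For fixed $N_{in}$ and $h$, it shows that Theorem \ref{thm:exact} is tight up to a constant factor. Part (b) reuses occupied channels by writing into them at a much larger scale and then undoing the write.

Suppose that $2N_{in}+2\le M<R$ and $n\ge2(h+1)\lceil6M/K\rceil$, with $h\ge1$. Then $\mu=\lfloor(M-N_{in})/2\rfloor\ge M/4$ and $g-h\ge n/(2\lceil6M/K\rceil)$. By \eqref{eq:lower} and \eqref{eq:upper}, the least number $L^*$ of blocks for which a generic $f$ is a limit at width $M$ satisfies
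\[
c\,n\log(1+K/M)\ \le\ \log L^*\ \le\ C\,n\log(1+K/M)+\log n
\]
with absolute constants $c,C>0$.

\subsection{Consequences for risk minimization}

\begin{corollary}\label{cor:risk}
Let $f$ be generic and let $N_{in}+2\le M<\min\{R,(n-8)/24\}$. Fix a GELU ResNEst architecture of width $M$ with $L$ blocks. Let $\mathcal{R}(\bth)=\mathbb{E}(F_{\bth}(\bx)-f(\bx))^2$, with $\bx$ uniform on $[0,1]^{N_{in}}$.
\begin{itemize}
\item[(a)] If $L$ violates \eqref{eq:lower} with $h=1$, then $\inf\mathcal{R}>0$.
\item[(b)] Let $\mu=\lfloor(M-N_{in})/2\rfloor$. If the blocks have at least $\mu$ neurons and $L$ is at least \eqref{eq:upper}, then $\inf\mathcal{R}=0$. The infimum is not attained, and the weights diverge along every minimizing sequence.
\end{itemize}
\end{corollary}

The proof is deferred to Appendix \ref{pf:cor}.

\section{DenseNEsts require wide ResNEsts}

Proposition 4 of \cite{chen} represents a DenseNEst with $n$ blocks of $K$ features by a ResNEst of width $N_{in}+nK$. We can now say how far that width can be reduced.

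\begin{corollary}\label{cor:dense}
Let $f$ be a generic GELU DenseNEst with $n$ blocks of $K$ neurons.
\begin{itemize}
\item[(a)] The least width of a ResNEst that computes $f$ lies between $(n-8)/24$ and $N_{in}+n$.
\item[(b)] For fixed $N_{in}$ and large $n$, the least width at which $f$ is a limit of a ResNEst architecture with at most $n^3$ blocks is $\Theta(nK/\log n)$, uniformly in $K$.
\end{itemize}
\end{corollary}

The proof is deferred to Appendix \ref{pf:cor}. Any larger fixed exponent can replace $3$. Unlimited stacking removes the dependence on the size of the dense blocks, but the width remains proportional to their number. Polynomial stacking saves at most a logarithmic factor.

\section{Related work}

Work on minimal width finds thresholds tied to the input and output dimensions \cite{lu,hanin,lin,kidger}. This includes recent results on residual networks \cite{kuehn,zhou} and on converting shallow networks into narrow ones \cite{stier}. Our separations occur at every width, with both dimensions equal to one. Safran \cite{safran} proved a hierarchy for adjacent depths of ReLU networks, with constant approximation error.

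Lu et al.\ \cite{lu} proved a polynomial lower bound for replacing width by depth and asked whether the cost can be exponential. The closest work to ours is that of Vardi, Yehudai and Shamir \cite{vardi}. They approximate any ReLU network to error $\varepsilon$, on most inputs, at width $O(N_{in})$ and with size polynomial in the original size and $\log(1/\varepsilon)$. They also give an exact construction whose width is linear, and whose depth is exponential, in the original depth. Theorem \ref{thm:exact} and Remark \ref{rem:plain} show that costs of these two kinds are unavoidable for GELU targets.

That a function can determine the neurons computing it is the theme of identifiability theory \cite{sussmann,fefferman,vlacic}. Our proof of Proposition \ref{prop:derivation} follows Ax's method of differential forms \cite{ax}. Derivations compatible with special functions are standard in model theory \cite{kirby,fornasiero}.

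The schedules of Proposition \ref{prop:schedule} form a pebble game in which arbitrary linear combinations may be stored. The counting in Theorem \ref{thm:limit} follows the arguments for superconcentrators in \cite{ptc,lengauer}. Undoing computations and borrowing occupied registers go back to \cite{bennett,benor}. Theorem \ref{thm:exact} uses the linear bound for First-Fit from \cite{nsb,prv}. To our knowledge, the reduction to First-Fit and the two width lower bounds are new.

\section*{Broader impact}

Our results identify the residual width as a resource that depth does not supply, and they give a representational reason to use dense connections. They have two limitations. First, they do not bound the approximation error numerically. The positive infimum in Corollary \ref{cor:risk}(a) depends on the architecture, and by universal approximation it tends to zero as the blocks grow. Second, Theorem \ref{thm:limit} is proved only for targets that use the exact GELU.

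\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:derivation}}\label{pf:derivation}

\begin{proof}
Add $(2\pi)^{-1/2}$ and the coefficients in \eqref{eq:target} to $\Lambda$.

\emph{Step 1: differentiation with respect to $x_0$.} The structure $(\R,<,+,\cdot,\exp,\Phi)$ is o-minimal \cite{wilkie}. Its definable closure is a pregeometry, and the closure of $\Lambda$ is countable. Take $x_0$ outside this closure and extend it to a basis of $\R$ over $\Lambda$. Every real has the form $G(x_0,\mathbf{b})$, where $G$ is definable over $\Lambda$ and $\mathbf{b}$ is a tuple of distinct other basis elements. By cell decomposition, $G$ is $C^1$ near this point, and two expressions for the same real agree near it. Thus $\partial(G(x_0,\mathbf{b}))=G_x(x_0,\mathbf{b})$ defines a derivation of $\R$; see also \cite{fornasiero}. It kills $\Lambda$, has $\partial x_0=1$, and obeys the chain rule for $\exp$ and $\Phi$.

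Let $C=\ker\partial$. This field is algebraically closed in $\R$. The analytic functions $z_j'$ and $z_j\pm z_k$, $j\ne k$, have countably many zeros, which we exclude as values of $x_0$. Then the numbers $z_j(x_0)$ lie outside $C$ and are distinct up to sign.

\emph{Step 2: differential forms.} Let $\Omega$ be the space of K\"ahler differentials of $\R$ over $C$. Linear functionals on $\Omega$ correspond to derivations that kill $C$. Reals are algebraically dependent over $C$ exactly when their differentials are linearly dependent. Define
\[
\omega_u=e^{-u}d(e^u)-du,\qquad \eta_z=d\Phi(z)-\varphi(z)\,dz,\qquad W=\spn\{\omega_u:u\in\R\}.
\]
The Lie derivative $\mathcal{L}(a\,db)=\partial a\,db+a\,d\partial b$ and the exterior derivative satisfy
\begin{equation}\label{eq:forms}
\mathcal{L}\omega_u=0,\qquad d\omega_u=0,\qquad
\mathcal{L}\eta_z=\partial\Phi(z)\,\omega_{-z^2/2},\qquad
d\eta_z=\varphi(z)\,dz\wedge\omega_{-z^2/2}.
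\end{equation}
We also use the implication
\begin{equation}\label{eq:log}
dw/w=dv\quad\Longrightarrow\quad w,v\in C.
\end{equation}
Indeed, if $w\notin C$, then $v$ is algebraic over $C(w)$ and $dv/dw=1/w$. This is impossible, because the derivative of a Puiseux series in $w$ has no $w^{-1}$ term. So $w\in C$, and then $dv=0$.

\emph{Step 3: independence.} We claim that if $s_1,\dots,s_q\notin C$ are distinct up to sign, then $\eta_{s_1},\dots,\eta_{s_q}$ are linearly independent modulo $W$.

Otherwise take a relation $\eta=\sum_a c_a\eta_{s_a}\in W$ with $q$ minimal and $c_1=1$. Applying $\mathcal{L}$ gives the shorter relation $\sum_a\partial c_a\,\eta_{s_a}\in W$. Hence all $c_a$ lie in $C\setminus\{0\}$.

Put $u_a=-s_a^2/2$. By \eqref{eq:log}, $\omega_{u_1}\neq0$. Choose finitely many independent forms $\varpi_i$ among the $\omega_u$, with $\varpi_1=\omega_{u_1}$, so that
\[
\eta=\sum_i f_i\varpi_i,\qquad \omega_{u_a}=\sum_i m_{ai}\varpi_i.
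\]
Applying $\mathcal{L}$ to the second identity gives $m_{ai}\in C$. Applying it to the first gives
\begin{equation}\label{eq:fi}
f_i-\sum_a c_am_{ai}\Phi(s_a)\in C.
\end{equation}
Now take the exterior derivative of the first identity. By \eqref{eq:forms} and \eqref{eq:fi},
\begin{equation}\label{eq:wedge}
\sum_i\Big(\sum_a c_am_{ai}\eta_{s_a}\Big)\wedge\varpi_i=0.
\end{equation}
Wedging with all $\varpi_{i'}$, $i'\ne i$, shows that each inner sum lies in $W$. By minimality, $m_{ai}=m_{1i}$ for all $a$ and $i$. So every $\omega_{u_a}$ equals $\varpi_1$. Equation \eqref{eq:wedge} becomes $\eta\wedge\varpi_1=0$, and therefore $\eta=f_1\varpi_1$.

Write $u=u_1$ and $y=\varphi(s_1)$. By \eqref{eq:log}, we have $\varphi(s_a)=\kappa_ay$ and $s_a^2=2(t_a-u)$ with $\kappa_a,t_a\in C$ and $\kappa_a\ne0$. The $t_a$ are distinct, because the $s_a$ are distinct up to sign. Put $G=f_1/y$ and $Z=\sum_ac_a\kappa_as_a$. By \eqref{eq:fi}, the identity $\eta=f_1\varpi_1$ reads $dG+G\,du=dZ$. Since $Z$ is algebraic over $C(u)$, so is $G$, and
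\begin{equation}\label{eq:ode}
\frac{dG}{du}+G=-\sum_a\frac{c_a\kappa_a}{s_a}.
\end{equation}

Consider Puiseux expansions over the algebraic closure of $C$. At a finite point, the right side has order at least $-1/2$. A pole of $G$ would give the left side order below $-1$, so no branch of $G$ has a finite pole. At infinity, the left side has the same leading term as $G$, so every branch of $G$ vanishes there. The norm of $G$ over $C(u)$ is thus a polynomial that vanishes at infinity, and $G=0$. But exactly one term on the right of \eqref{eq:ode} has a pole at $u=t_1$. This contradiction proves the claim.

\emph{Step 4: construction of $D$.} We have $\eta_{-z}=-\eta_z$, and $\eta_z=0$ for $z\in C$. By Step 3, there is a linear map $\Omega\to\R^{\cN}$ that vanishes on $W$ and sends every $\eta_z$ to $\brho(z)$. The corresponding derivation $D_0$ kills $C$ and satisfies \eqref{eq:rules}. So does $D=D_0-(D_0x_0)\partial$, which also kills $x_0$.

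Finally, we induct over the layers, evaluating all functions at $x_0$. If $Dv_k=\be_k$ for all $k\prec j$, then $Dz_j=\ba_j$. For $j\in\cN$ this gives $Dv_j=\sigma'(z_j)\ba_j+z_j\brho(z_j)=\be_j$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:schedule}}\label{pf:schedule}

The case of limits uses the following three known facts. The exact case, and hence Theorem \ref{thm:exact}, does not use them.

\begin{itemize}
\item[(F1)] The expansion $\R_{\mathcal{G},\exp}$ of the real field by multisummable series and $\exp$ is o-minimal \cite{ds}. It defines the restricted analytic functions. It also defines $\Phi$, because for $z\ge1$ we have $1-\Phi(z)=z^{-1}\varphi(z)\chi(z^{-2})$ with the Borel sum $\chi(w)=\int_0^\infty e^{-s}(1+2ws)^{-1/2}ds$.

\item[(F2)] Let $\mathcal{H}$ be the field of germs at $t=+\infty$ of functions definable in $\R_{\mathcal{G},\exp}$. There is an embedding $\iota$ of ordered differential fields from $\mathcal{H}$ into the field $\mathbb{T}$ of logarithmic-exponential transseries \cite{rss}.

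\item[(F3)] The field $\mathbb{T}$ has the following structure \cite{dmm}, \cite[Appendix A]{adh}. Its derivative commutes with summable families, obeys the chain rule for $\exp$, and has kernel $\R$. It is an increasing union of fields $\mathbb{E}_q=\bigcup_mF_m$. Here $F_0=\R((s^{\R}))$, where $s$ is the $q$-fold logarithm of $t$. The field $F_{m+1}$ consists of the Hahn series $\sum_{a\in P_m}f_ae^a$ with $f_a\in F_m$, for an additive subgroup $P_m$ of $F_m$. All supports are countable. For negative $a\in P_m$, the monomial $e^a$ is below every positive element of $F_m$. Each $\zeta\in F_m$ is uniquely $a_m+\dots+a_0+c+\epsilon$ with $a_i\in P_i$, $c$ real and $\epsilon$ infinitesimal, and
\[
\exp\zeta=e^{a_m}\cdots e^{a_0}e^c\sum_{i\ge0}\epsilon^i/i!.
\]
\end{itemize}

\begin{proof}
\emph{Step 1: restriction to a line.} Choose a direction in which no $z_j$ has identically zero derivative. Nonzero analytic functions have null zero sets. By Fubini's theorem, some line in this direction preserves Assumption \ref{as:distinct} and contains an interval $J_0$ on which the assumed equality, or almost everywhere convergence, holds. Restriction to this line does not change $\bA$, $M$, $L$ or $h$. So assume $N_{in}=1$.

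\emph{Step 2: the exact case.} Let $\Lambda$ contain the entries of $\bth$. Choose $x_0\in J_0$ and $D$ by Proposition \ref{prop:derivation}, and evaluate the architecture at $x_0$. Let $S_\ell$ be spanned by the images under $D$ of the $M$ coordinates of $\mathbf{y}_\ell$.

The \emph{level} of a $\Phi$ gate is the largest number of $\Phi$ gates on a path inside its block that ends at it. Let $I_{\ell,r}$ be the set of $j$ for which some $\Phi$ gate of level at most $r$ in block $\ell$ has argument $\pm z_j(x_0)$.

At each gate, $D$ of the output is a linear combination of $D$ of the inputs. The only exception is a $\Phi$ gate with argument $\pm z_j(x_0)$, which adds a multiple of $\bp_j$. Induction over the gates gives (a). It also shows that $D$ maps the argument of a gate of level $r$ into $S_{\ell-1}+\spn\{\bp_k:k\in I_{\ell,r-1}\}$. Since $Dz_j(x_0)=\ba_j$, we get (b). Since the output is $z_o(x_0)$, we get (c).

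\emph{Step 3: a definable curve of weights.} Now let $f$ be a limit. Choose $\varepsilon_\nu\to0$ slowly enough that
\[
\{x\in J_0: F_{\bth_\nu}(x)\text{ is defined and }|F_{\bth_\nu}(x)-f(x)|<\varepsilon_\nu\}
\]
has measure at least $|J_0|/2$ for large $\nu$. These sets belong to one definable family, so they have a bounded number of components \cite{tame}. Each therefore contains an interval of a fixed positive length, and infinitely many contain a common interval $J$. Definable choice \cite{tame} gives a definable curve $\bth(t)$ such that $F_{\bth(t)}$ is defined on $J$ and is within $1/t$ of $f$ there. For each $x\in J$, every gate now has a value in $\mathcal{H}$, and hence in $\mathbb{T}$ through $\iota$.

The embedding $\iota$ fixes $\R$, since it preserves constants and order. For $u\in\mathcal{H}$, the positive elements $\iota(e^u)$ and $\exp(\iota u)$ have the same logarithmic derivative. Their ratio is therefore $e^{\lambda(\iota u)}$ for a real number $\lambda(\iota u)$. The map $\lambda$ is additive, and it vanishes when $u$ is bounded, as one sees by comparing constant terms. Extend it to a $\mathbb{Q}$-linear map $\mathbb{T}\to\R$ that vanishes on all bounded series. With $\Exp\zeta=\exp(\zeta+\lambda(\zeta))$, we have $\iota(e^u)=\Exp(\iota u)$.

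\emph{Step 4: extension of $D$.} For every $q$ such that the entries of $\iota\bth$ lie in $\mathbb{E}_q$, expand these entries as in (F3). Recursively expand all coefficients $f_a$ and exponents $a$. Let $\Lambda$ contain all real coefficients that arise, and $\lambda(a)$ for all exponents $a$ that arise. This set is countable. Choose $x_0\in J$ and $D$ by Proposition \ref{prop:derivation}. Then choose $q$ such that $\mathbb{K}=\mathbb{E}_q$ contains the weights and all gate values at $x_0$.

Extend each coordinate of $D$ to $F_0,F_1,\dots$ by
\[
D\sum_\alpha c_\alpha s^\alpha=\sum_\alpha(Dc_\alpha)s^\alpha,\qquad
D\sum_af_ae^a=\sum_a\big(Df_a+f_a\,D(a-\lambda(a))\big)e^a.
\]
Neither formula enlarges the displayed support, so both are well defined. Since $a\mapsto D(a-\lambda(a))$ is additive, induction on $m$ shows that $D$ is a derivation and commutes with summable families. The formula in (F3) gives $D\Exp\zeta=\Exp\zeta\cdot D\zeta$. The choice of $\Lambda$ gives $D(\iota\bth)=0$.

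Moreover, $D$ maps infinitesimals to infinitesimals. This is clear in $F_0$. An infinitesimal of $F_{m+1}$ has the form $f_0+\sum_{a<0}f_ae^a$, with $f_0$ infinitesimal in $F_m$. Its image is $Df_0$ plus a series with only negative exponents, so the claim follows by induction.

\emph{Step 5: the $\Phi$ gates.} Let $z\in\mathcal{H}$ be the argument of a $\Phi$ gate. Put $\zeta=\iota z$ and $Y=\iota\varphi(z)=(2\pi)^{-1/2}\Exp(-\zeta^2/2)$. Then
\[
\iota\Phi(z)=
\begin{cases}
\Phi(c)+\sum_{i\ge1}\varphi^{(i-1)}(c)\,\epsilon^i/i!, & \zeta=c+\epsilon,\ c\text{ real},\ \epsilon\text{ infinitesimal},\\[3pt]
\mathbf{1}_{\zeta>0}-Y\sum_{i\ge0}(-1)^i(2i-1)!!\,\zeta^{-2i-1}, & \zeta\text{ unbounded}.
\end{cases}
\]
Indeed, in each case both sides have $t$-derivative $Y\zeta'$, and their difference is infinitesimal.

Apply $D$ term by term. In the first case, \eqref{eq:rules} gives $D\varphi^{(i)}(c)=\varphi^{(i+1)}(c)Dc$, and so
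\[
D\,\iota\Phi(z)=Y\,D\zeta+\brho(c).
\]
In the second case the sum telescopes, and $D\,\iota\Phi(z)=Y\,D\zeta$.

Now repeat Step 2 over $\mathbb{K}$. Put $j$ in $I_{\ell,r}$ when a $\Phi$ gate of level at most $r$ in block $\ell$ has argument $\pm z_j(x_0)$ plus an infinitesimal. Only such gates add a direction, namely $\bp_j$. By Step 4, $D$ maps their arguments to $\pm\ba_j$ up to infinitesimals. The output is $f(x_0)$ plus an infinitesimal, so $D$ maps it to $\ba_o$ up to infinitesimals. This proves (a), (b) and (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{pf:exact}

First-Fit processes a finite list of intervals. It gives each interval the least positive color not used by an earlier interval that meets it. We use the following theorem \cite{nsb,prv}: \emph{if no point lies in more than $\omega$ intervals, then First-Fit uses at most $8\omega$ colors, in every order.}

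\begin{proof}
Assume $M<R$. We show that $n\le8(3M+h)$.

Apply Proposition \ref{prop:schedule} with $\mathbb{K}=\R$. By (b) and induction on $r$, we may replace every $\bp_k$ by $\be_k$ in (a) and (b). Choose one neuron from each layer and call these neurons $1,\dots,n$. Project all vectors onto their coordinates, and delete the other neurons from the sets $I_{\ell,r}$. Properties (a)--(c) persist, and we keep the same notation. Since $a_{on}\ne0$, neuron $n$ is evaluated.

For $P\subseteq\{1,\dots,n\}$, let $E(P)=\spn\{\ba_k,\be_k:k\in P\}$.

\emph{Step 1: a consequence of genericity.} We claim that
\begin{equation}\label{eq:closure}
i\notin P,\quad \dim E(P)\le|P|+M,\quad \ba_i\in E(P)\qquad\Longrightarrow\qquad \be_j\in E(P)\text{ for all }j<i.
\end{equation}
Each condition is determined by which minors of $\bA$ vanish. Indeed, $\dim E(P)=|P|+\rank\bA[P,P^c]$. We have $\ba_i\in E(P)$ exactly when adding row $i$ preserves this rank. For $j\notin P$, we have $\be_j\in E(P)$ exactly when deleting column $j$ lowers it.

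By Assumption \ref{as:minors}, we may therefore take $a_{kj}=\bu_k^T\bw_j$ for $j<k$, where the vectors have $R$ independent indeterminate entries each. For a DenseNEst, use any finite $R>\max\{M,n\}$.

The space $E(P)$ is defined over the field generated by the indeterminates other than $\bu_i$. A functional $\psi$ over this field that vanishes on $E(P)$ satisfies $\bu_i^T\sum_{j\in J}\psi(\be_j)\bw_j=0$, where $J=\{1,\dots,i-1\}\setminus P$. Hence $\sum_{j\in J}\psi(\be_j)\bw_j=\mathbf{0}$. It follows that every row of the matrix $(\bw_j)_{j\in J}$, padded with zeros, lies in $E(P)$. These rows are supported outside $P$ and span a space of dimension $\min\{R,|J|\}$. This dimension is at most $M<R$, so it equals $|J|$. The rows thus span all vectors supported on $J$, which proves \eqref{eq:closure}.

\emph{Step 2: pending and stored neurons.} List all evaluations, block by block. Within block $\ell$, list the sets $I_{\ell,r}\setminus I_{\ell,r-1}$ for $r=1,\dots,h$, each in \emph{decreasing} order. For $0\le\tau\le L$, consider the part of the list after block $\tau$. Let $P(\tau,i)$ be the set of neurons that occur there before the first occurrence of $i$. If $i$ does not occur there, let it be the set of all neurons that do.

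By (a) and (b), whenever $i$ occurs after block $\tau$,
\begin{equation}\label{eq:available}
\ba_i\in S_\tau+\spn\{\be_k:k\in P(\tau,i)\}.
\end{equation}
Applying this to the members of $P(\tau,i)$ gives $\dim E(P(\tau,i))\le|P(\tau,i)|+M$. So \eqref{eq:closure} applies to these sets. Call a neuron $i$
\begin{itemize}
\item \emph{pending at $\tau$} if it occurs after block $\tau$ and $\ba_i\notin E(P(\tau,i))$;
\item \emph{stored at $\tau$} if $\be_i\in E(P(\tau,i))$;
\item \emph{active at $\tau$} if it is pending or stored.
\end{itemize}
We record three properties.

(i) \emph{At most $\dim S_\tau$ neurons are pending at $\tau$, and at most that many are stored.} For each pending $i$, let $\mathbf{s}_i\in S_\tau$ be its component in \eqref{eq:available}. Then $\mathbf{s}_i$ lies in $E(P(\tau,i)\cup\{i\})$ but not in $E(P(\tau,i))$. Ordering by first occurrence shows that the $\mathbf{s}_i$ are independent. This gives the first bound.

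Let $Q$ be the set of neurons that occur after block $\tau$. Build $E(Q)$ by adding them in order of first occurrence. The vector $\ba_i$ raises the dimension only if $i$ is pending, and $\be_i$ does so only if $i$ is not stored. On the other hand, $E(Q)$ contains $\be_i$ for all $i\in Q$ and all stored $i\notin Q$. Hence
\[
|Q|+\#\{\text{stored outside }Q\}\le\dim E(Q)\le\#\{\text{pending}\}+|Q|-\#\{\text{stored in }Q\}.
\]
This gives the second bound. In particular, nothing is active at $0$. By definition, nothing is active at $L$.

(ii) \emph{Let $i\notin I_\ell$. If $i$ is pending at $\ell-1$, it is pending at $\ell$. If $i$ is stored at $\ell$, it is stored at $\ell-1$.} Both statements follow from $P(\ell,i)\subseteq P(\ell-1,i)$.

(iii) \emph{Suppose that $i$ occurs after block $\tau$ and is not pending at $\tau$. Then every $j<i$ lies in $P(\tau,i)$ or is stored at $\tau$.} By \eqref{eq:closure}, $\be_j\in E(P(\tau,i))$. If $j\notin P(\tau,i)$, then $P(\tau,i)\subseteq P(\tau,j)$, so $j$ is stored.

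\emph{Step 3: intervals.} Define the subset of the real line
\[
T_i=\{\ell:i\in I_\ell\}\ \cup\bigcup_{\tau:\ i\text{ active at }\tau}[\tau,\tau+1].
\]
Give color $i$ to each connected component of $T_i$. By (ii), each component contains a point $\ell$ with $i\in I_\ell$. Indeed, a pending neuron remains pending until its next evaluation, and a stored neuron can be traced back to an evaluation.

We claim that every interval of color $i$ meets $T_j$ for all $j<i$. Let $\tau+1$ be its left endpoint, and let $\ell$ be its first point with $i\in I_\ell$. Then $i$ is not pending at $\tau$, and its next evaluation is in block $\ell$. By (iii), either $j$ is evaluated in one of the blocks $\tau+1,\dots,\ell$, or $j$ is stored at $\tau$. In the latter case $\tau+1\in T_j$. This proves the claim.

Intervals of the same color are disjoint. So if we present the intervals in increasing order of color, First-Fit reproduces the coloring. It uses $n$ colors, because $T_n\neq\emptyset$.

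\emph{Step 4: overlap.} By (i), a noninteger point lies in at most $2M$ intervals. Suppose that an integer $\ell$ lies in $T_i$. By (ii), one of the following holds: $i$ is active at $\ell-1$; $i$ is pending at $\ell$; or $i\in I_\ell$ and $i$ is inactive at $\ell-1$. The first two cases account for at most $3M$ neurons.

For the third case, let $j<i$ both lie in $I_{\ell,r}\setminus I_{\ell,r-1}$. Then $i$ is listed before $j$. By (iii), $i$ is pending or $j$ is stored at $\ell-1$. So each of these $h$ sets contains at most one inactive neuron.

No point therefore lies in more than $3M+h$ intervals. The First-Fit bound gives $n\le8(3M+h)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tanh}}\label{pf:tanh}

\begin{proof}
Restrict to a line as in Appendix \ref{pf:schedule}. Let $\mathcal{Z}$ contain the nonconstant pre-activations of both networks, one from each pair $\pm z$. They generate a free abelian group modulo constants. Choose integer combinations $\beta_1,\dots,\beta_q$ of them that form a basis of this group. Then each $z\in\mathcal{Z}$ equals $c_z+\mathbf{m}_z^T\boldsymbol{\beta}$ with $\mathbf{m}_z\in\mathbb{Z}^q\setminus\{\mathbf{0}\}$.

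Ax's theorem \cite{ax} states that if analytic functions $\beta_1,\dots,\beta_q$ are $\mathbb{Q}$-linearly independent modulo constants, then $\R(\beta_1,\dots,\beta_q,e^{\beta_1},\dots,e^{\beta_q})$ has transcendence degree at least $q+1$ over $\R$. Each $\tanh z$ is rational in the $e^{\beta_i}$, and each $\beta_i$ is affine in $x$ and the $\tanh z$. Hence $x,e^{\beta_1},\dots,e^{\beta_q}$ are algebraically independent.

A linear relation among $1$, $x$ and the $\tanh z$ therefore does not involve $x$, and it remains true when $\boldsymbol{\beta}$ is a free variable. Set $\boldsymbol{\beta}=t\boldsymbol{\xi}$, where the entries of $\boldsymbol{\xi}$ are $\mathbb{Q}$-linearly independent. We obtain a relation among $1$ and functions $\tanh(at+c)$ with $a\neq0$ and with the pairs $(a,c)$ distinct up to sign. Such functions are linearly independent \cite{sussmann}.

We can thus define a linear map $D$ on the span of $1$, $x$ and the $\tanh z$ as follows. Set $D1=Dx=\mathbf{0}$, set $D\tanh z=\pm\be_j$ if $z=\pm z_j$, and set $D\tanh z=\mathbf{0}$ otherwise. Then $Dz_j=\ba_j$. All other gates are affine, so Step 2 of Appendix \ref{pf:schedule} gives an exact schedule with $\bp_j=\be_j$. Appendix \ref{pf:exact} applies to it unchanged.
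\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}\label{pf:limit}

\begin{proof}
We may assume $g>h$. Take the schedule from Proposition \ref{prop:schedule}.

\emph{Step 1: a rank inequality.} Let $I'\subseteq\cN$ and $I'\subseteq I\subseteq\cN\cup\{o\}$. Suppose that $U=S_\tau+\spn\{\bp_k:k\in I'\}$ nearly contains $\ba_j$ for all $j\in I$. Then
\begin{equation}\label{eq:rank}
\rank\bA[I,\cN\setminus I']\le\dim S_\tau\le M.
\end{equation}
To see this, note that the real vectors $\ba_j$ ($j\in I$) and $\bp_k$ ($k\in I'$) span the same space as the $\ba_j$ and the $\be_k$. Its dimension is $|I'|+\rank\bA[I,\cN\setminus I']$. A nonzero real minor stays nonzero under infinitesimal changes of its entries. So this dimension is at most $\dim U\le\dim S_\tau+|I'|$.

By (a) and (b), inequality \eqref{eq:rank} applies to $(I,I')=(I_{\ell,r},I_{\ell,r-1})$. It also applies when $I=I'$ is the set of neurons evaluated in a \emph{segment}, meaning a run of consecutive blocks.

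\emph{Step 2: groups.} Form disjoint groups $G_1,\dots,G_g$, in order, each consisting of $\lceil6M/K\rceil$ consecutive layers. Each group has $s\ge\max\{6M,K\}$ neurons. Since $R\ge M+1$, no minor of order $M+1$ of $\bA[G_\gamma,G_{\gamma-1}]$ vanishes identically on the target's family. By Assumption \ref{as:minors}, all these minors are nonzero. So for $\gamma\ge2$ and both kinds of pairs in Step 1,
\begin{equation}\label{eq:descend}
|I\cap G_\gamma|>M\qquad\Longrightarrow\qquad|I'\cap G_{\gamma-1}|\ge s-M.
\end{equation}

Since $s-M>M$, induction on $r$ using \eqref{eq:descend} gives $|I_{\ell,r}\cap G_\gamma|\le M$ for all $\gamma>r$. In particular, a single block evaluates at most $M$ neurons of $G_\gamma$ when $\gamma>h$.

The whole architecture evaluates all of $G_g$. To see this, let $I'$ be the set of all evaluated neurons. By (a)--(c), we may apply \eqref{eq:rank} with $\tau=0$ and $I=I'\cup\{o\}$. The rank is zero, whereas $a_{ok}\ne0$ for $k\in G_g$.

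\emph{Step 3: counting.} Call a segment \emph{$\gamma$-rich} if it evaluates more than $M$ distinct neurons of $G_\gamma$. Let $\gamma>h$, and consider a segment that evaluates at least $s-M$ of them. Scan it from left to right, and cut off a piece as soon as that piece is $\gamma$-rich. Each piece evaluates at most $2M$ neurons of $G_\gamma$, and the remainder evaluates at most $M$. The number of pieces is therefore at least
\[
\frac{s-2M}{2M}\ \ge\ \frac{s}{3M}\ =:\ \beta.
\]
Thus the architecture contains at least $\beta$ disjoint $g$-rich segments. By \eqref{eq:descend}, each $\gamma$-rich segment with $\gamma-1>h$ contains at least $\beta$ disjoint $(\gamma-1)$-rich segments. We obtain at least $\beta^{g-h}$ disjoint nonempty segments. Since $\beta\ge\max\{2,K/(3M)\}$, this proves \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

\begin{proof}
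(a) Use the representation $(\bx,r_2,\dots,r_{n+1})$, with all $r_i$ initially zero. For each neuron $j$ in layer $i$, we build a routine that starts and ends with $r_2=\dots=r_i=0$. Its only net effect is to add a chosen multiple of $v_j$ to a chosen $r_{i'}$ with $i'>i$.

For $i=1$, this is one block. For $i>1$, first call the earlier routines to add $\sum_{k\prec j}a_{jk}v_k$ to $r_i$. Next use one block to add the required multiple of $\sigma(\alpha_j(\bx)+r_i)$ to $r_{i'}$. Then repeat the first calls with opposite signs.

Using these routines, accumulate $\sum_ka_{ok}v_k$ in $r_{n+1}$ and output $\alpha_o(\bx)+r_{n+1}$.

(b) Use the representation $(\bx,X,Y)$ with $X,Y\in\R^\mu$. A map of this space has \emph{cost} at most $L$ if it is a locally uniform limit of compositions of $L$ residual blocks with at most $\mu$ neurons each. Cost bounds add under composition. By a diagonal argument, they are preserved under locally uniform limits.

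Divide the layers into $\lceil n/m\rceil$ stages of at most $m$ consecutive layers. Divide each stage into $q=\lceil K/\mu\rceil$ batches of at most $\mu$ neurons. A batch is either a whole stage or part of a stage with one layer. So each of its neurons depends only on that batch and on earlier stages.

Fix a batch $B$ and vectors $\mathbf{c}_j\in\R^\mu$. We bound the cost of adding $\sum_{j\in B}\mathbf{c}_jv_j(\bx)$ to $X$ while fixing $\bx$ and $Y$, for arbitrary contents of $X$ and $Y$. The same bound holds with $X$ and $Y$ exchanged. Let $\Sigma_\gamma$ be the sum of our bounds over all batches in the first $\gamma$ stages, with $\Sigma_0=0$.

Let $B$ be in stage $\gamma$. Assign a coordinate $Y_j$ to each $j\in B$, and fix $\varepsilon>0$. Perform the following four steps.
\begin{enumerate}
\item Add $\varepsilon^{-1}\sum_ka_{jk}v_k(\bx)$ to each $Y_j$, where $k$ ranges over the earlier stages. By induction, this costs at most $\Sigma_{\gamma-1}$.
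\item Use one block for each layer of $B$, in order. For its neurons $j$, the block computes $\tilde v_j=\sigma(\alpha_j(\bx)+\varepsilon Y_j)$. It adds $\mathbf{c}_j\tilde v_j$ to $X$, and it adds $\varepsilon^{-1}a_{ij}\tilde v_j$ to $Y_i$ for all $i\in B$ with $j\prec i$.
\item Visit these layers in reverse order and subtract their contributions to $Y$. The coordinates that a layer reads are not changed by that layer or by later ones, so each $\tilde v_j$ is reproduced exactly.
\item Undo step 1, again at cost at most $\Sigma_{\gamma-1}$.
\end{enumerate}
The net effect is to add $\sum_j\mathbf{c}_j\tilde v_j$ to $X$. The $\tilde v_j$ satisfy the recursion \eqref{eq:target} within $B$, except that each pre-activation is shifted by $\varepsilon$ times the initial value of $Y_j$. Hence $\tilde v_j\to v_j(\bx)$ locally uniformly as $\varepsilon\to0$. The desired map thus costs at most $2\Sigma_{\gamma-1}+2n$.

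It follows that $\Sigma_\gamma+n\le(2q+1)(\Sigma_{\gamma-1}+n)$, so $\Sigma_{\lceil n/m\rceil}$ is at most \eqref{eq:upper}. Start from $X=Y=\mathbf{0}$ and use each batch once to accumulate $\sum_ka_{ok}v_k$ in $X_1$. The output is $\alpha_o(\bx)+X_1$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:risk} and \ref{cor:dense}}\label{pf:cor}

\begin{proof}[Proof of Corollary \ref{cor:risk}]
If $\inf\mathcal{R}=0$, the outputs along a subsequence of a minimizing sequence converge to $f$ almost everywhere. Theorem \ref{thm:limit} then gives \eqref{eq:lower}, which proves (a).

In (b), Theorem \ref{thm:upper}(b) gives $\inf\mathcal{R}=0$, after padding with zero weights. By Theorem \ref{thm:exact}, no weights have zero risk. Since $\mathcal{R}$ is continuous, no minimizing sequence has a bounded subsequence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dense}]
Part (a) combines Theorem \ref{thm:exact}, for $R=\infty$ and $h=1$, with Theorem \ref{thm:upper}(a).

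For (b), suppose $L\le n^3$. Theorem \ref{thm:limit} gives $g\le3\log_2n+1$, and therefore
\[
M\ \ge\ \frac K6\Big(\frac{n}{3\log_2n+2}-1\Big).
\]
Conversely, take $\mu=K\lceil n/\log_2n\rceil$ in Theorem \ref{thm:upper}(b). The width is $N_{in}+2\mu=O(nK/\log n)$. The number of blocks is at most $n\,3^{\lceil\log_2n\rceil}$, which is below $n^3$ for large $n$.
\end{proof}

\end{document}
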